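# Memory Limits of Model-Free Feature Screening under a Variation Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced independence screening retains all covariates whose dependence on the response is at least of order $n^{-\gamma}$, provided $\gamma<1/2$. We ask how far this can be improved by a procedure that reads $n$ observations of $p$ covariates in $R\le n$ passes with memory $S$. We assume continuous margins, inactive covariates that are independent of the response, and conditional distribution functions with variation of order $r\le1/2$. We prove that sure screening with false discovery rate (FDR) control requires, up to powers of $\log n$,
$$RS\gtrsim p\,n^{\beta},\qquad \beta=2\gamma-\min\{1,\;4(1-r)(1-\gamma)\}.$$
This holds for unlimited running time, and even with at most one active covariate. Hence $\gamma$ cannot exceed $1/2$ with $n^{o(1)}$ passes and $n^{o(1)}$ memory per covariate. A procedure that uses only comparisons attains the bound, up to powers of $\log n$, for every $\gamma$ below the detection boundary $(3-2r)/(4-2r)$. The match requires that the number of active covariates and the inverse error probability are polynomial in $n$, that $\log p$ is below an explicit power of $n$, that $R\le p$, and that the selected set fits in memory.

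## 1. Introduction

Feature screening, introduced by Fan and Lv (2008), is meant for data sets that are too large for joint modeling, so its computational demands matter. Deng and Zhang (2022) asked for a screening procedure that is model-free, monotone invariant and computationally efficient. They ranked covariates by the sliced estimates of Zhang, Chen and Zhu (2022), which target the dependence measure of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021). Under a total variation condition, they proved sure screening for signals of order $n^{-\gamma}$ with $\gamma<1/2$.

Two aspects of this result invite improvement. The first is the signal strength: in Gaussian white noise, a function of bounded variation can be detected at squared norm of order $n^{-3/4}$ (Lepski and Spokoiny, 1999). The second is storage. The sliced estimates sort every column, so a direct one-pass implementation keeps all $np$ entries.

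We show that the two improvements conflict, and we find the exchange rate between them. The exponent $1/2$ is the point where the required memory per covariate changes from polynomially small to polynomially large. For variation of order $0<r\le1/2$ there is also an elbow, beyond which the required memory grows faster.

Memory lower bounds are known for several parametric problems. To find a correlation of squared size $\omega$ among $p$ candidates, the product of sample size and memory must be roughly $p/\omega$; see Shamir (2014), Braverman et al. (2016) and Dagan and Shamir (2018) for results of this type. Related bounds hold for the needle problem (Lovett and Zhang, 2023; Braverman et al., 2024) and for planted structures (Garg et al., 2026). Our first bound adapts the distributed data processing argument of this literature, and shows that the product rises to $p/\omega^2$ in model-free screening. It also contains the logarithm of the number of active covariates, as in sequential support recovery (Malloy and Nowak, 2014).

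The bound beyond the elbow needs a different argument. The closest problem is uniformity testing on $H$ cells at squared distance $\omega$. There, Diakonikolas et al. (2019) proved that memory of order $H/(n\omega)$ is necessary, with a stronger one-pass bound when there are far fewer observations than cells. Hashing gives an upper bound of roughly the square of this quantity (Canonne and Yang, 2024). We need the square as a lower bound, for sparse perturbations and several passes. We also need a further factor $p$, although a procedure may move all its memory to the active covariate once it suspects it.

Two tools give this bound. The first is an inequality for multilinear forms, Lemma 1(ii). Its two-party case for random signs is the small-correlation limit of an inequality of Hadar et al. (2019), and we borrow their device of scanning coordinates in opposite orders. The second is a stopping rule, in the spirit of Braverman and Weinstein (2015), which carries an information budget from the null hypothesis to the alternatives.

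Section 2 sets up the problem and states the lower bounds. Section 3 gives the matching procedure. Section 4 works out three cases, and Section 5 lists what remains open. All proofs are in the Supplement.

## 2. Memory Lower Bounds for Feature Screening

### 2.1 A general framework

We observe $n$ independent copies of $(X_1,\ldots,X_p,Y)$, called rows. All variables have continuous margins. Let $G_k(t;x)=\mathrm{pr}(Y\ge t\mid X_k=x)$ and
$$\omega_k=6\int \mathrm{var}\{G_k(t;X_k)\}\,dF_Y(t).$$
This is the measure used by Deng and Zhang (2022), with the law of $Y$ as weight. It vanishes exactly when $X_k$ and $Y$ are independent. The active set is $\mathcal A=\{k:\omega_k>0\}$. The dependence among covariates is arbitrary.

Fix $0<\gamma<1$, $0\le r\le1/2$ and $V\ge1$, and write $\omega=n^{-\gamma}$. We impose the following conditions.

- **(C1)** For all $k\in\mathcal A$, all $t$, all $j\ge1$ and all $x_0<\cdots<x_j$, we have $\sum_{i=1}^j|G_k(t;x_i)-G_k(t;x_{i-1})|\le Vj^r$.
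- **(C2)** $\omega_k\ge\omega$ for all $k\in\mathcal A$.
- **(C3)** $|\mathcal A|\le s$, where $1\le s\le p/2$.

Condition (C1) is a global, quantitative form of the total variation condition of Deng and Zhang (2022). A minimax statement needs the fixed constant $V$. The case $r=0$ is bounded variation. Their theorem requires $\gamma<1-r$, so $r\le1/2$ is the range in which it can reach every $\gamma<1/2$. Condition (C2) is their minimal signal condition.

Let $0<\epsilon\le1/8$ and $\ell=\log(s/\epsilon)$. We call a procedure with output $\widehat{\mathcal A}$ *valid* if, for every distribution satisfying (C1)–(C3),
$$\mathrm{pr}(\mathcal A\subseteq\widehat{\mathcal A})\ge1-\epsilon,\qquad \mathrm{FDR}=E\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{\max(|\widehat{\mathcal A}|,1)}\le\frac14 .$$

An *$R$-pass procedure with memory $S$* reads the rows in order, $R$ times. Between rows it retains only $S$ bits and at most $S$ entries of the data matrix. Retained entries keep their exact values and positions, and must come from the current row or from those already retained. Each update may be any measurable function of the retained content, the current row, the time and a free random seed. The output is a function of the final content and the seed.

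Throughout, $c$ and $C$ are positive constants depending only on $(\gamma,r,V)$, and $n$ is sufficiently large in terms of these three quantities. The bounds are uniform in $p,s,\epsilon$ and $R$.

### 2.2 The lower bounds

Define
$$m_1(N)=\frac1{N\omega^2},\qquad m_2(N)=\frac1{\omega^2(N\omega)^{4-4r}},\qquad m=m_1+m_2,\qquad \gamma^*=\frac{3-2r}{4-2r}.$$
Then $\max\{m_1(n),m_2(n)\}=n^\beta$, where $\beta=2\gamma-\min\{1,4(1-r)(1-\gamma)\}$.

**Theorem 1.** *Suppose a valid $R$-pass procedure has memory $S$, where $R\le n$.**(i) One Strong Bump.* $\quad RS\ge c\,p\,\ell\,m_1(n)/(\log n)^5.$

*(ii) Many Weak Bumps.* $\quad RS\ge c\,p\,m_2(n)/(\log n)^{13}.$

*(iii) Detection Boundary. Necessarily $\gamma\le\gamma^*$, whatever the value of $S$.*

The names of the first two parts describe the alternatives used to prove them. In these examples all margins are uniform, and the inactive covariates are jointly independent of everything else. Thus the bounds are unaffected by knowledge of the margins, or by defining the active set through conditional independence.

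Part (i) shows that $\gamma>1/2$ is impossible when $R=n^{o(1)}$ and $S\le pn^{o(1)}$, even for $r=0$ and $s=1$. Part (ii) has the larger exponent when $\gamma>(3-4r)/(4-4r)$. Part (iii) is the counterpart of the boundary of Lepski and Spokoiny (1999). We include it only to show that the range of $\gamma$ in Section 3 is complete apart from its endpoint.

## 3. Feature Screening with Sampled Slices

### 3.1 The procedure

We first test a single pair $(X,Y)$ using $N$ rows. The idea is to monitor a few randomly chosen slices and ignore the rest. A *round* with parameters $(b,H,\nu)$ has three steps, all on new rows.

1. From $2b$ distinct rows, keep covariate values $x_1,\ldots,x_b$ and responses $t_1,\ldots,t_b$.
2. Read $H$ covariate values, called pivots. For each $j$, keep only the smallest pivot above $x_j$, or $+\infty$ if there is none. Let $I_j$ be the interval from $x_j$ to that value. We call $(I_j,t_j)$ a *probe*.
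3. Read $\nu$ pairs of rows $(X,Y),(X',Y')$. Count the number $n_j$ of pairs with $X\in I_j$, and accumulate
$$U_j=\sum 1(X\in I_j)\{1(Y\ge t_j)-1(Y'\ge t_j)\}.$$
Obtain $U_j'$ in the same way from $\nu$ further pairs.

Write $L=\log n$ and $\mathcal D=\{2^{-1},2^{-2},\ldots\}\cap[\omega^{1/2}/8,1]$. For each $\delta\in\mathcal D$, set
$$\pi_\delta=\frac{\omega}{96L\delta^2},\qquad K_\delta=\Big(\frac{4V}\delta\Big)^{1/(1-r)},\qquad \lambda_\delta=\frac{\pi_\delta}{3K_\delta},\qquad N_\delta=\frac1{\lambda_\delta\delta^2},$$
and take $H=\lceil6/\lambda_\delta\rceil$. One of two rules is applied.

- **Scan rule**, if $N\ge L^3N_\delta$. Take $\nu=\lceil L^2N_\delta\rceil$. Run $g=\lfloor N/(8\nu)\rfloor$ successive rounds with $b=\lceil L/(g\pi_\delta)\rceil$. Reject if $U_j^2>6n_jL$ for some probe.
- **Sum rule**, otherwise. Run one round with $\nu=\lfloor N/8\rfloor$ and $b=\lceil L^7N_\delta^2/(\pi_\delta N)^2\rceil$. Reject if $\sum_jU_jU_j'>LN\lambda_\delta b^{1/2}$.

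The *basic test* runs all $\delta\in\mathcal D$ in parallel and rejects independence if any rule rejects.

To screen, we take a majority vote of basic tests for each covariate. The covariates are divided into groups that use the memory in turn. When $p$ is very large, the few survivors are tested again at higher confidence. Section C gives the schedule. The data enter only through comparisons between values of the same variable, so the output is invariant under strictly increasing transformations.

### 3.2 Sure screening, FDR control and memory

**Proposition 1.** *Let $\gamma<\gamma^*$ and $L^8\omega^{-1/\gamma^*}\le N\le n$. The basic test makes one pass over $N$ rows with memory at most $CL^{21}\{1+m(N)\}$. It rejects with probability at most $1/10$ under independence, and at least $9/10$ for an active covariate satisfying (C1) and (C2).*

For screening we need one condition on the dimension.

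- **(C4)** $\log(p/\epsilon)\le n^{1-\gamma/\gamma^*}/(\log n)^{10}$.

For fixed $\epsilon$, this covers the range $\log p=O(n^{1-2\gamma})$ of Deng and Zhang (2022).

**Theorem 2.** *Let $\gamma<\gamma^*$ and $R\le\min(n,p)$, and suppose (C4) holds. There is an $R$-pass procedure, using only comparisons, with the following properties.*

*(i) Sure Screening and FDR Control. Under (C1)–(C3), $\mathrm{pr}(\widehat{\mathcal A}=\mathcal A)\ge1-\epsilon$. In particular, $\mathrm{FDR}\le\epsilon$.*

*(ii) Memory.* $\quad S\le C(\log n)^{25}\{p\,m(n/\ell)/R+s\log p\}.$

The term $s\log p$ is the space used to hold the answer. When it does not dominate, the two theorems match.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose $Rs\log p\le pn^\beta$. Let $S^*$ be the least memory of a valid $R$-pass procedure. The following equalities hold up to powers of $\log n$.*

*(i) If $s/\epsilon$ is bounded by a fixed power of $n$, then $S^*=p\,n^\beta/R$.*

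*(ii) If $r=0$, then $S^*=p\,n^{2\gamma-1}\log(s/\epsilon)/R$, with no further restriction on $s/\epsilon$.*

In these ranges, monotone invariance costs at most logarithmic factors of memory. Additional passes give essentially no more than the gain from dividing the covariates among them.

## 4. Examples

Table 1 evaluates the exponent in Corollary 1(i).

**Table 1.** The exponent $\beta$ of the optimal one-pass memory per covariate.

| $r$ | Before the elbow | Elbow | After the elbow | $\gamma^*$ | Limit of $\beta$ at $\gamma^*$ |
|---|---|---|---|---|---|
| $0$ | $2\gamma-1$ | none below $\gamma^*$ | – | $3/4$ | $1/2$ |
| $1/4$ | $2\gamma-1$ | $2/3$ | $5\gamma-3$ | $5/7$ | $4/7$ |
| $1/2$ | $2\gamma-1$ | $1/2$ | $4\gamma-2$ | $2/3$ | $2/3$ |

At $\gamma=0.4$, within the range of Deng and Zhang (2022), the optimal total memory is about $pn^{-0.2}$ for all three classes. This is far less than one number per covariate. At $\gamma=0.6$, it is about $pn^{0.2}$ for $r=0$ and $pn^{0.4}$ for $r=1/2$.

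The elbow separates two ways of hiding a signal. A single strong bump is easy to confirm once its slice is monitored, so the cost lies in searching for it. Many weak bumps cannot be confirmed individually, so evidence must be pooled over many slices monitored together.

## 5. Concluding Remarks

We have determined, up to powers of $\log n$, the memory needed for model-free sure screening in the ranges of Corollary 1. There, the signal exponent $1/2$ of Deng and Zhang (2022) is the exact limit for few passes and nearly constant memory per covariate.

Several questions remain open. The logarithmic factors are not optimized. For $r>1/2$, the bounds for $r=1/2$ still apply, but we do not determine the optimal exponent. The dependence of the second term on $\log(s/\epsilon)$ is not settled when this quantity is a power of $n$. Finally, our procedure takes $(\omega,r,V,s,\epsilon)$ as inputs and is not data-adaptive.

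---

# Supplement

We write KL for Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms. We repeatedly use the fact that $\sum_iI(Z_i;W)\le I(Z;W)$ when the components $Z_i$ of $Z$ are independent.

## A. Proof of Theorem 1

**Step 1. A family of distributions.** Cut $(0,1)$ into $H\le n$ equal cells. For $\theta\in[-1/2,1/2]^H$, let $\phi_\theta$ equal $\theta_h$ on the left half of cell $h$ and $-\theta_h$ on its right half.

Let $Y$ be uniform on $(0,1)$. Given $Y$, let the covariates be independent, a covariate with parameter $\theta$ having density $1+\mathrm{sgn}(Y-1/2)\phi_\theta(x)$. Its margin is uniform, and
$$G_k(t;x)=1-t+\phi_\theta(x)\min(t,1-t).$$
A covariate with $\theta=0$ is independent of all other variables. If $\theta$ has $K'$ nonzero coordinates, each of modulus $\delta$, then
$$\omega_k=\frac{K'\delta^2}{2H},\qquad \sum_{i=1}^j|G_k(t;x_i)-G_k(t;x_{i-1})|\le\delta\min(j,2K').\tag{A.1}$$

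**Step 2. Reduction to signs.** Let $\Xi$ consist of the random seed, all responses, and, for each covariate entry, its cell and its relative position within its half cell. The law of $\Xi$ does not depend on the parameters.

Define the *sign* of an entry as $\mathrm{sgn}(Y-1/2)$ if it lies in a left half cell, and as the opposite otherwise. Given $\Xi$, the signs determine the data. They are independent, and a sign in cell $h$ has mean $\theta_h$.

Split the rows into $M=\lceil n/H\rceil\le2n/H$ consecutive blocks of at most $H$ rows. Put $\kappa=\lceil3\log n\rceil$. Call a column *balanced* if each block has at most $\kappa$ of its entries in each cell. This property depends only on $\Xi$. For a given column it fails with probability at most $MH/\kappa!=o(1)$.

Given $\Xi$, a retained entry is specified by its position and at most one sign. The memory therefore takes at most $4^S\sum_{j\le S}\binom{n(p+1)}j$ values. Enlarging $S$ to $\max(S,p/n^2)$ in this count bounds it by $e^{S'}$, where
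$$S'=C(S+p/n^2)\log n.\tag{A.2}$$
Let $\Pi$ list the memory contents after each block of each pass. Given $\Xi$, it determines $\widehat{\mathcal A}$ and has entropy at most $RMS'$.

Fix $\Xi$ and the parameters. The event that a prefix of $\Pi$ takes a given value is an intersection of $M$ events, each involving the signs of one block. This gives the following property.

**(P)** The blocks are conditionally independent given any prefix of $\Pi$. Extending the prefix by one term changes only the conditional law of the block just read.

For a balanced column and $\kappa\delta\le1/2$, define
$$\varphi^\pm_{a,h}=\prod_i(1\pm\delta z_i)-1,$$
where $z_i$ runs over the signs of the column in block $a$ and cell $h$. If $\theta_h=0$, then $\prod_a(1+\varphi^\pm_{a,h})$ is the likelihood ratio for changing $\theta_h$ to $\pm\delta$, and
$$E\varphi^\pm_{a,h}=0,\qquad \varphi^\pm_{a,h}\ge-\tfrac12,\qquad|\varphi^\pm_{a,h}|\le2\kappa\delta,\qquad\tfrac12|\varphi^+_{a,h}+\varphi^-_{a,h}|\le\kappa^2\delta^2.\tag{A.3}$$
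For the last bound, odd powers of $\delta$ cancel and the remainder is at most $\cosh(\kappa\delta)-1$.

**Step 3. Proof of part (i).** Take $\delta=1/(2\kappa)$ and $H=\lfloor\delta^2/(2\omega)\rfloor$. By (A.1), a parameter with one coordinate equal to $\delta$ and the rest zero satisfies (C1) and (C2). We call this a bump.

Choose a uniformly random set $A$ of $s-1$ columns, and give them bumps in independent uniform cells. Choose $k\notin A$ and a cell $h$ uniformly. Let $P$ be the joint law of these choices, $\Xi$ and $\Pi$ when all columns outside $A$ are inactive. Let $P'$ be the law when column $k$ also has a bump in cell $h$.

Put $\mathcal E=\{A\subseteq\widehat{\mathcal A},\,k\notin\widehat{\mathcal A}\}$. Under $P$, the FDR bound gives $E|\widehat{\mathcal A}\setminus A|\le p/4$. Hence
$$P(\mathcal E)\ge1-\epsilon-\frac{p/4}{p-s+1}\ge\frac38 .$$
Under $P'$, the event says that $k$ is the only active covariate missed. Given the parameters and the data, $k$ is uniform on the active set. Thus $P'(\mathcal E)\le\epsilon/s=e^{-\ell}$.

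Condition both laws on column $k$ being balanced. The two probabilities become at least $1/3$ and at most $1.01e^{-\ell}<0.13$. By data processing, the divergence of the first conditional law from the second is at least
$$\max\{2(1/3-0.13)^2,\ (\ell-0.01)/3-\log2\}\ge c\ell .$$

For an upper bound, fix $A$, its bumps and $\Xi$. Let $z^{(k)}$ be the signs of a balanced column $k\notin A$. By (P), (A.3) and Lemma 1(i) with $\eta=1$, the divergences between the two laws of $\Pi$, summed over $h$, total at most $2I(z^{(k)};\Pi)$. This information is computed under $P$, so its sum over $k$ is at most $RMS'$. Averaging gives
$$c\ell\le\frac{C\,RMS'}{Hp},\qquad\text{and so}\qquad RS'\ge\frac{c\,p\,\ell H^2}n\ge\frac{c\,p\,\ell\,m_1(n)}{\kappa^4}.$$
Since $Rp/n^2\le p/n$ and $m_1(n)=n^{2\gamma-1}$, the second term in (A.2) is negligible. Part (i) follows.

**Step 4. Proof of part (ii).** By part (i), we may assume $m_2(n)>m_1(n)$. Since $r\le1/2$, we also have $m_2(n)\le m_1(n)^2$. Both quantities are therefore positive powers of $n$.

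**Step 4.1. The prior.** Set
$$K=16\kappa^2n\omega,\qquad\delta=\frac{K^{r-1}}{2\kappa},\qquad H=\Big\lfloor\frac{K\delta^2}{4\omega}\Big\rfloor,\qquad\pi=\frac KH .$$
We have $\delta^2/\omega\ge c\,m_2(n)^{1/2}/\kappa^6\to\infty$. Hence $K\delta^2/(8\omega)\le H\le n$, and
$$\pi\le\tfrac12,\qquad\pi\delta^2\le8\omega,\qquad M\le(\kappa\delta)^{-2}=4K^{2-2r},\qquad2K\delta^2\le\frac1{2\kappa^2}.\tag{A.4}$$
For $0\le u\le\pi$, let $\mu_u$ be the prior under which the $\theta_h$ are independent, equal to each of $\pm\delta$ with probability $u/2$, and zero otherwise. Under $\mu_\pi$, the number of nonzero coordinates lies in $[K/2,2K]$ with probability $1-o(1)$. On that event (A.1) gives (C2). It also gives (C1), because $\delta\min(j,4K)\le4\delta K^{1-r}j^r\le Vj^r$.

**Step 4.2. Stopping.** Fix a column $k$ and a value of $\Xi$. Let $z=(z_1,\ldots,z_M)$ now denote the signs of this column, grouped by block. Let $P_\theta$ be the conditional law when column $k$ has parameter $\theta$ and all other columns are inactive. For a prefix $w$ of $\Pi$, put
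$$D_a(w)=\mathrm{KL}\{P_0(z_a\mid w)\,\|\,P_0(z_a)\}\in[0,H],\qquad D(w)=\sum_aD_a(w).$$
By convexity, $D$ is a submartingale under $P_0$. By (P), its final expectation is $I_0(z;\Pi)$.

Let $J=20RMS'/p$. Let $W$ be the shortest prefix with $D>J$, or all of $\Pi$ if there is none. Only one $D_a$ changes at each step, so $D(W)\le J+H$ always. The event
$$\mathcal E=\{D(W)\le J,\ k\notin\widehat{\mathcal A}\}$$
is determined by $W$.

Now average over $k$ and $\Xi$. The values of $I_0(z;\Pi)$ for the $p$ columns sum to at most $RMS'$. Doob's inequality therefore bounds the average null probability of $D(W)>J$ by $1/20$. With no active covariate, the FDR bound gives $\mathrm{pr}(\widehat{\mathcal A}=\emptyset)\ge3/4$. Under $\mu_\pi$, column $k$ is missed with probability at most $1/8+o(1)$.

Since $3/4-1/20-1/8>1/2$, there is a pair $(k,\Xi)$, with column $k$ balanced, for which
$$F(0)-F(\pi)\ge\tfrac12,\qquad\text{where } F(u)=\int P_\theta(\mathcal E)\,d\mu_u(\theta).\tag{A.5}$$
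We fix this pair from now on.

**Step 4.3. Information under the alternatives.** We claim that if $\theta\in\{0,\pm\delta\}^H$ has at most $2K$ nonzero coordinates, then
$$I_\theta(z;W)\le C(J+H+M).\tag{A.6}$$
Put $f_a=P_0(z_a\mid W)/P_0(z_a)\le2^H$. The law of $W$ given $z$ does not depend on $\theta$. The variational bound for mutual information, Bayes' formula and (P) give
$$I_\theta(z;W)\le E_\theta\log\frac{P_0(W\mid z)}{P_0(W)}=\sum_aE_\theta\log f_a .$$

Let $\Lambda_a=P_\theta(z_a)/P_0(z_a)$ and $Z_a=E_0(\Lambda_a\mid W)$. By (P), the density of $P_\theta(z_a\mid W)$ with respect to $P_0(z_a\mid W)$ is $\Lambda_a/Z_a$. In particular, $Z_a^{-1}=E_\theta(\Lambda_a^{-1}\mid W)$.

Since $x\log x\ge-1$, we have $E_0(\log_+f_a\mid W)\le D_a(W)+1$. Splitting according to whether $\Lambda_a/Z_a\le4$, we obtain
$$I_\theta(z;W)\le4(J+H+M)+H\sum_aP_\theta(\Lambda_a/Z_a>4).\tag{A.7}$$

Under $P_0$, $\Lambda_a$ is a product of factors $1+v_i\zeta_i$ with independent fair signs $\zeta_i$. By balance and (A.4), $\sum_iv_i^2\le\kappa\|\theta\|^2\le1/(2\kappa)$. For $|x|\le1/2$ and real $q$, we have $(1+x)^q\le\exp(qx+|q|x^2)$. Hence
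$$E_0\Lambda_a^q\le\exp\{(q^2/2+|q|)/(2\kappa)\},\qquad E_\theta\Lambda_a^{\pm\kappa}=E_0\Lambda_a^{1\pm\kappa}\le Ce^{\kappa/4}.$$
Markov's and Jensen's inequalities now give
$$P_\theta(\Lambda_a>2)+P_\theta(Z_a^{-1}>2)\le C2^{-\kappa}e^{\kappa/4}\le1/n.$$
The last term of (A.7) is thus at most $HM/n\le2$, which proves (A.6).

For $u\le\pi$, more than $2K$ nonzero coordinates occur with $\mu_u$-probability at most $e^{-K/3}\le1/n$. Also $I_\theta(z;W)\le n$ always. Therefore the bound (A.6) holds for $\int I_\theta(z;W)\,d\mu_u$ as well.

**Step 4.4. Differentiating in the density of bumps.** Differentiation of the product prior gives
$$F'(u)=\frac1{1-u}\int E_\theta(1_{\mathcal E}T)\,d\mu_u(\theta),\qquad T=\sum_{h:\theta_h=0}\Big\{\frac12\sum_\pm\prod_a(1+\varphi^\pm_{a,h})-1\Big\}.\tag{A.8}$$
Expand $T=\frac12\sum_{j\ge1}(T_j^++T_j^-)$, where
$$T_j^\pm=\sum_{h:\theta_h=0}\ \sum_{|B|=j}\ \prod_{a\in B}\varphi^\pm_{a,h},$$
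and $B$ ranges over subsets of $\{1,\ldots,M\}$. Below, norms are taken under $P_\theta$.

By independence and (A.3), $\|\frac12(T_1^++T_1^-)\|_2\le\kappa^2\delta^2(MH)^{1/2}$. For the other terms apply Lemma 1(ii) with $\eta=2\kappa\delta$. Since $M\eta^2\le4$,
$$\sum_{j\ge2}\|E_\theta(T_j^\pm\mid W)\|_2\le\sum_{j\ge2}\Big\{\frac{2\eta^{2j}M^{j-1}I_\theta(z;W)}{(j-1)!}\Big\}^{1/2}\le C\kappa^2\delta^2\{MI_\theta(z;W)\}^{1/2}.$$
As $\mathcal E$ is determined by $W$, Step 4.3 and Jensen's inequality yield
$$|F'(u)|\le C\kappa^2\delta^2\{M(J+H+M)\}^{1/2}.$$
Integrate over $[0,\pi]$, use (A.4) and (A.5), and square. This gives
$$1\le C\kappa^4\omega^2\Big\{M^2\Big(1+\frac{RS'}p\Big)+n\Big\}\le\frac{C\kappa^{12}}{m_2(n)}\Big(1+\frac{RS'}p\Big)+\frac{C\kappa^4}{m_1(n)}.$$
Because $m_1(n)$ and $m_2(n)$ are positive powers of $n$, it follows that $RS'\ge cp\,m_2(n)/\kappa^{12}$. With (A.2) and $R\le n$, this proves part (ii).

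**Step 5. Proof of part (iii).** If $\gamma>\gamma^*$, then $m_2(n)>m_1(n)$, so Step 4 applies. The summands of $T$ in (A.8) are independent and centered, with variance at most $(1+\eta^2)^M\le e^4$. Thus (A.5) implies $1\le C\pi^2H$. But $\pi^2H\le32\kappa^2\omega K^{3-2r}\to0$ when $\gamma>\gamma^*$, a contradiction. ∎

## B. Proof of Proposition 1

By invariance we may take both margins to be uniform. Note that $|\mathcal D|\le L$, $\pi_\delta\le1$ and $K_\delta\ge1$. The definitions give
$$N_\delta=\frac{288LK_\delta}\omega,\qquad\frac1{\lambda_\delta}\le\frac{CLK_\delta^{2r-1}}\omega,\qquad\frac{N_\delta}{\pi_\delta}=\frac{96L}{\lambda_\delta\omega}.\tag{B.1}$$

**Step 1. Rows and memory.** A round uses $2b+H+4\nu$ rows. For the scan rule, $1/\pi_\delta\le1/\lambda_\delta\le N_\delta$ gives $b,H\le\nu$, so the $g$ rounds fit. By (B.1) and $r\le1/2$,
$$b\le1+CL^3N_\delta/(\pi_\delta N)\le1+CL^5m_1(N).$$
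For the sum rule, $N<L^3N_\delta$ gives $K_\delta\ge cN\omega/L^4$ and $b\pi_\delta\ge L$. By (B.1) and the lower bound on $N$,
$$b\le CL^{19}m_2(N),\qquad b\lambda_\delta\le\frac{CL^{14}}{\omega(N\omega)^{3-2r}}\le1 .\tag{B.2}$$
Hence $2b+H\le9/\lambda_\delta\le CL/\omega\le N/2$, and this round fits too. Each probe needs $O(1)$ retained entries and $O(L)$ bits. Summing over $\mathcal D$ gives the memory bound.

**Step 2. Good probes for an active covariate.** Put $y(t,x)=G_k(t;x)-(1-t)$, so that $\iint y^2\ge\omega/6$. The region where $|y|<\min\mathcal D$ contributes at most $\omega/16$. Therefore
$$\sum_{\delta\in\mathcal D}4\delta^2\,\mathrm{Leb}\{|y|\ge\delta\}\ge\omega/12,$$
and some $\delta\in\mathcal D$ has $\mathrm{Leb}\{|y|\ge\delta\}\ge2\pi_\delta$. We use this $\delta$ in all power calculations, and write $\lambda=\lambda_\delta$.

Fix $t$. Call $x$ *unstable* if $|y(t,x')-y(t,x)|>\delta/2$ for some $x'\in(x,x+\lambda]$. If $j$ unstable points are more than $\lambda$ apart, (C1) gives $j\delta/2\le V(2j)^r$, so $j\le K_\delta$. Taking a maximal such family, we can cover the unstable points and $[1-\lambda,1]$ by intervals of total length at most $3\lambda K_\delta=\pi_\delta$.

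Consequently there is a set $\mathcal G$ of pairs $(t,x)$, of measure exactly $\pi_\delta$, with the following property. We have $x\le1-\lambda$, and almost everywhere on $(x,x+\lambda)$ the function $y(t,\cdot)$ has one sign and modulus at least $\delta/2$.

Call a probe *good* if $(t_j,x_j)\in\mathcal G$ and $\lambda/2000\le|I_j|\le\lambda$. For each point of $\mathcal G$, the length condition fails with probability at most $e^{-6}+7/2000<0.01$. By Markov's inequality, with probability at least $0.98$ it holds on at least half of $\mathcal G$. We then call the pivots *favorable*. Given favorable pivots, the probes are independent and each is good with probability at least $\pi_\delta/2$.

**Step 3. The scan rule.** Condition on the probes and on the values $X$ in the pairs. The $n_j$ relevant summands of $U_j$ are independent, lie in $[-1,1]$, and have means $y(t_j,X)$. By Hoeffding's inequality, $U_j$ differs from its conditional mean by more than $(6n_jL)^{1/2}$ with probability at most $2n^{-3}$.

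Under independence $y=0$. There are at most $Ln$ probes, so the scan rules together reject with probability $o(1)$.

For an active covariate, at least half of the rounds have favorable pivots with probability at least $0.96$. Given this, a good probe exists except with probability $\exp(-gb\pi_\delta/4)\le e^{-L/4}$. For the first good probe, a Chernoff bound gives $n_j\ge\nu\lambda/4000\ge L^2/(4000\delta^2)$ with probability $1-o(1)$. Its conditional mean then has modulus at least $n_j\delta/2>2(6n_jL)^{1/2}$. The power is at least $0.96-o(1)$.

**Step 4. The sum rule.** Write $Q=\sum_jU_jU_j'$ and $\tau=LN\lambda_\delta b^{1/2}$. Given the probes, $U$ and $U'$ are independent with a common mean $\mu$ and covariance $\Sigma$. With $\|\cdot\|_F$ the Frobenius norm,
$$E(Q\mid\text{probes})=\|\mu\|^2,\qquad\mathrm{var}(Q\mid\text{probes})\le\|\Sigma\|_F^2+2\|\Sigma\|_F\|\mu\|^2 .\tag{B.3}$$
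Moreover $0\preceq\Sigma\preceq\nu\Gamma$, where $\Gamma$ is the second moment matrix of one pair. Its entries satisfy $|\Gamma_{ij}|\le|I_i\cap I_j|$.

We have $E|I_j|^2\le2/H^2$. Two intervals can meet only if their left endpoints fall in the same spacing of the pivots. So for $i\ne j$, $E|I_i\cap I_j|^2$ is at most the expected sum of the fourth powers of the spacings, which is at most $24/H^3$. By (B.2),
$$E\|\Sigma\|_F^2\le N^2(2b/H^2+24b^2/H^3)\le\tau^2/L^2 .$$
Under independence $\mu=0$, so each sum rule rejects with probability at most $L^{-2}$. The total over $\mathcal D$ is $o(1)$.

For an active covariate, $b\pi_\delta\ge L$ implies that at least $b\pi_\delta/4$ probes are good, with probability $0.98-o(1)$. Each of them has $|\mu_j|\ge\nu\lambda\delta/4000$, so
$$\|\mu\|^2\ge c\,b\pi_\delta N^2\lambda^2\delta^2=c\,\frac\tau L\cdot\frac{b^{1/2}\pi_\delta N}{N_\delta}\ge cL^{5/2}\tau .$$
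Also $\|\Sigma\|_F\le\tau$ with probability at least $1-L^{-2}$. By (B.3) and Chebyshev's inequality, the power is at least $0.98-o(1)$. ∎

## C. Proof of Theorem 2 and Corollary 1

A majority vote of $u$ basic tests on disjoint rows errs with probability at most $2^u10^{-u/2}\le e^{-u/3}$.

**Step 1. First stage.** Take
$$u=\lceil3(\ell+5L)\rceil,\qquad N=\min\{\lfloor n/(2u)\rfloor,\lceil\omega^{-2}\rceil\}.$$
Proposition 1 applies, by (C4) and $1/\gamma^*\le3/2$. Each vote errs with probability at most $\epsilon/(sn^5)$.

The first half of each pass contains $g_0=\lfloor n/(2uN)\rfloor\ge1$ slots of $uN$ rows. Divide the covariates evenly among the $Rg_0$ slots, and test each covariate in its own slot. The working memory is at most
$$CL^{21}\lceil p/(Rg_0)\rceil\{1+m(N)\}.$$
If $N=\lceil\omega^{-2}\rceil$, then $m(N)\le2$ and $1/g_0\le CL\,m_1(n/\ell)$. Otherwise $1\le m(N)\le CL^4m(n/\ell)$, and we use $\lceil p/R\rceil\le2p/R$. In both cases the working memory is at most $CL^{25}\{1+p\,m(n/\ell)/R\}$.

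Keep a list of the covariates declared dependent. If its size exceeds $s+p/(sn^4)$, stop and return the empty set. An active covariate is missed with probability at most $\epsilon/n^5$. By Markov's inequality, more than $p/(sn^4)$ inactive covariates survive with probability at most $\epsilon/n$.

**Step 2. Second stage.** If $p<sn^4$, output the list. Outside the two events above it equals $\mathcal A$, and it occupies $O(s\log p)$ bits.

If $p\ge sn^4$, the list has at most $2p/n^4$ members. In the second half of the last pass, retain all their entries and all responses. Since $\log p\le n$ and $R\le n$, these entries and the list use memory at most $Cp/n^3\le Cp\,m(n/\ell)/R$.

Test each listed covariate again by a vote of $u'=\lceil3\log(4p/\epsilon)\rceil$ basic tests, each on $\lfloor n/(2u')\rfloor$ rows. Condition (C4) permits this. Output the covariates declared dependent. This stage errs with probability at most $\epsilon/4$, so the total error probability is at most $\epsilon$. Theorem 2 follows.

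**Step 3. The corollary.** Under the assumption of part (i), $\ell=O(\log n)$ and $m(n/\ell)\le2\ell^4n^\beta$. For part (ii), when $r=0$ we have $m_2(N)\le m_1(N)$ for $N\ge\omega^{-4/3}$. By (C4) this applies to $N=n/\ell$, so $m(n/\ell)\le2\ell m_1(n)$. In both cases, Theorems 1 and 2 give the claim. ∎

## D. Technical Lemma

**Lemma 1.** *Let $\varphi=(\varphi_{a,h})$ be a finite array with $M$ rows. Suppose its entries are independent, finitely valued and centered, with $|\varphi_{a,h}|\le\eta$. Let $W$ be finitely valued, and suppose the rows $\varphi_1,\ldots,\varphi_M$ are conditionally independent given $W$.*

*(i) If every $\varphi_{a,h}\ge-1/2$, then*
$$\sum_hE\Big[-\log E\Big\{\prod_a(1+\varphi_{a,h})\,\Big|\,W\Big\}\Big]\le2\eta^2I(\varphi;W).$$

*(ii) For $j\ge2$, the sum $T_j=\sum_h\sum_{|B|=j}\prod_{a\in B}\varphi_{a,h}$ satisfies*
$$E\big[\{E(T_j\mid W)\}^2\big]\le2\eta^{2j}\binom{M-1}{j-1}I(\varphi;W).$$

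**Proof of Lemma 1.** By Pinsker's inequality, for any finitely valued $Z$,
$$E\big[\{E(\varphi_{a,h}\mid Z)\}^2\big]\le2\eta^2I(\varphi_{a,h};Z).\tag{D.1}$$
In part (i), the conditional expectation factorizes over $a$. Apply $-\log(1+x)\le-x+x^2$, valid for $x\ge-1/2$, to each factor. The linear terms have mean zero, and summing (D.1) over $(a,h)$ gives the claim.

For part (ii), we show that conditioning on $W$ leaves most of the variance of $T_j$ in place. Define the forward and backward predictions
$$\alpha^{\to}_{a,h}=E(\varphi_{a,h}\mid W,\varphi_{a,<h}),\qquad\alpha^{\leftarrow}_{a,h}=E(\varphi_{a,h}\mid W,\varphi_{a,>h}).$$
By (D.1), independence and the chain rule, in either direction
$$\sum_hE\alpha_{a,h}^2\le2\eta^2I(\varphi_a;W).\tag{D.2}$$
For $|B|=j$, let $\alpha^B_{a,h}$ be the forward prediction if $a=\min B$, and the backward prediction otherwise. Put
$$\Delta_{B,h}=\prod_{a\in B}(\varphi_{a,h}-\alpha^B_{a,h}).$$

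Work conditionally on $W$. The variables $\Delta_{B,h}$ are centered and mutually orthogonal. Indeed, for distinct sets, a row that belongs to only one of them supplies an independent centered factor. For equal sets and distinct $h$, the row $\min B$ supplies orthogonal martingale differences.

Next consider the inner product of $\Delta_{B,h}$ with the term $(B',h')$ of $T_j$. It vanishes in each of three cases:

- if $B'\ne B$, because $B\setminus B'$ is nonempty;
- if $B'=B$ and $h'<h$, because of the forward factor;
- if $B'=B$ and $h'>h$, because of a backward factor, which exists since $j\ge2$.

For the remaining term it equals $E(\Delta_{B,h}^2\mid W)$. Bessel's inequality therefore gives
$$\mathrm{var}(T_j\mid W)\ge\sum_{B,h}E(\Delta_{B,h}^2\mid W)=\sum_{B,h}\prod_{a\in B}\Big[E(\varphi_{a,h}^2\mid W)-E\{(\alpha^B_{a,h})^2\mid W\}\Big].$$

If $0\le y_a\le x_a\le\eta^2$, then $\prod_{a\in B}(x_a-y_a)\ge\prod_{a\in B}x_a-\eta^{2j-2}\sum_{a\in B}y_a$. Apply this to each product and average over $W$. By conditional independence, the leading terms sum to $\sum_{B,h}E\prod_{a\in B}\varphi_{a,h}^2=ET_j^2$. Hence, by (D.2),
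$$E\big[\{E(T_j\mid W)\}^2\big]=ET_j^2-E\,\mathrm{var}(T_j\mid W)\le2\eta^{2j}\sum_{|B|=j}\sum_{a\in B}I(\varphi_a;W).$$
Each row belongs to $\binom{M-1}{j-1}$ of the sets $B$, and $\sum_aI(\varphi_a;W)\le I(\varphi;W)$. This proves part (ii). ∎
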